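# On the Price of Instance Optimality in Batch Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiao et al. (2021) showed that no batch policy optimization algorithm matches the best minimax optimal algorithm on every instance. Their bound concerns two Gaussian arms, requires a large slack in the definition of minimax optimality, and has no matching upper bound. We determine the size of the unavoidable regret ratio. Let $n_{\min}$ be the smallest count and $N$ the number of observations outside the most sampled arm. For any fixed number of arms $k$ and any slack factor $c>1$, the optimal ratio is

$$\exp\Theta\!\left(\frac{N}{n_{\min}}+\min\Big\{n_{\min},\frac{N}{\sqrt{n_{\min}}}\Big\}\right),$$

uniformly over count vectors. With equal counts it is $\exp\Theta(k\log k+\sqrt{n_{\min}\log k})$, uniformly in $k$. For two arms we find the exact exponent, which determines the ratio itself up to a constant factor. The rule attaining it is pessimistic when rewards are high and optimistic when they are low. With unequal counts, every confidence-adjusted index algorithm is exponentially worse.

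## 1 Introduction

Batch policy optimization asks for a good decision from a data set that cannot be enlarged. Greedy, optimistic and pessimistic algorithms have almost the same worst-case regret, so one would like to compare them instance by instance.

Xiao et al. (2021) formalized this for finite-armed bandits. They divide an algorithm's regret on an instance by the smallest regret achieved there by any algorithm that is minimax optimal within a factor $c$. We write $\rho_c^*$ for the best achievable worst-case value of this ratio, and call it the *price of instance optimality*. Their main result (Theorem 4) states that, for two Gaussian arms,

$$\rho_c^*\ge \frac{n_{\min}}{n_{\min}+4}\exp\Big(\frac{\beta^2}{4}+\frac{\beta}{4}\sqrt{n_{\min}}\Big)\qquad\text{if }\ \beta=cc_0-2>0. \tag{1}$$

Here $c_0/\sqrt{n_{\min}}$ is a lower bound on the minimax regret. Since $c_0<1/4$, the condition forces $c>8$. To our knowledge, (1) has not been improved or matched by an upper bound. We make three contributions.

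*First*, we bound $\log\rho_c^*$ from both sides for every $k$, every count vector and every $c>1$. The bounds match up to constants when $k$ is fixed, and also for arbitrary $k$ when the counts are comparable. The rate $\sqrt{n_{\min}}$ in (1) is far from the truth in general. With three arms, the price can be exponential in the total sample size even though $n_{\min}$ is bounded.

*Second*, we determine the price among algorithms that must also have small worst-case regret, such as greedy, LCB and UCB. For fixed $k$ its logarithm is of order $N/\sqrt{n_{\min}}$. This can be polynomially larger than the logarithm of the unrestricted price.

*Third*, for two arms we compute $\log\rho_c^*$ up to an additive constant for every $c\ge1$. The exponent is more than twice the leading term in (1), and the price is unbounded exactly when $c>1$.

Sections 2 and 3 give the setup and the minimax facts we need. Section 4 contains the main theorem, and Section 5 treats two arms. Section 6 discusses related work and Section 7 concludes. Full proofs are in the appendix.

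## 2 Problem setup

We use the Gaussian model in which (1) was proved, with $k\ge2$ arms and counts $4\le n_1\le\dots\le n_k$. An instance is a vector $\mu\in\Theta=[0,1]^k$. The learner observes independent sample means $X_i\sim\mathcal N(\mu_i,1/n_i)$. An algorithm $\mathcal A$ maps $X$ to an arm, possibly at random. With $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, its regret and the minimax regret are

$$\mathcal R(\mathcal A,\mu)=\mathbb E_\mu[\Delta_{\mathcal A}],\qquad V=\inf_{\mathcal A}\sup_{\mu\in\Theta}\mathcal R(\mathcal A,\mu).$$

**Definition 1.** For $c\ge1$ put $\varepsilon=cV$, and let $\mathcal M_c$ be the set of algorithms with worst-case regret at most $\varepsilon$. Define

$$\mathcal R_c^*(\mu)=\inf_{\mathcal B\in\mathcal M_c}\mathcal R(\mathcal B,\mu),\qquad \rho_c(\mathcal A)=\sup_{\mu}\frac{\mathcal R(\mathcal A,\mu)}{\mathcal R^*_c(\mu)},\qquad \rho_c^*=\inf_{\mathcal A}\rho_c(\mathcal A).$$

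The supremum is over instances whose means are not all equal.

We assume $\varepsilon\le1/4$ throughout. Some such condition is needed, because for $\varepsilon\ge1$ the class $\mathcal M_c$ contains the constant algorithms and $\mathcal R_c^*\equiv0$.

We write

$$N=\sum_{i<k}n_i,\qquad \sigma_{ij}=\sqrt{\frac1{n_i}+\frac1{n_j}},\qquad \langle x,y\rangle=\sum_i n_ix_iy_i,\qquad \|x\|^2=\langle x,x\rangle .$$

Distances and Lipschitz constants refer to this norm. The standard normal distribution function is $\Phi$, and $f\asymp g$ means that $f/g$ lies between two positive constants.

## 3 Minimax Analysis

Let $W=\max_i|X_i-\mu_i|$, whose law does not depend on $\mu$. Define

$$h(t)=\max_{u\ge0}u\,\Phi(t-u),\qquad h_0=h(0)\approx0.170 .$$

The function $h$ is continuous, strictly increasing and unbounded. For $t\ge0$ we have $h(t)\le h_0+t$, because $u\le t+(u-t)_+$. With two arms, the rule that thresholds $(X_1-X_2)/\sigma_{12}$ at $t$ or at $-t$ has regret at most $\sigma_{12}h(t)$.

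**Proposition 1.** We have $V\ge h_0\sigma_{12}$, with equality when $k=2$. If $V\le1/4$, then

$$V\asymp\max_{m\in[k]}\sqrt{\frac{\log(m+1)}{n_m}}\qquad\text{and}\qquad \mathbb E W^2\le C_0^2V^2,$$

where $C_0\ge1$ and the implied constants are universal.

This proposition collects essentially known facts (see Section 6). We include a proof that keeps all means inside $[0,1]$. A consequence that we use repeatedly is

$$\varepsilon^2n_1\ge h_0^2. \tag{2}$$

## 4 Instance-Dependent Analysis

The price is governed by three quantities:

$$\Lambda_0=\varepsilon^2N,\qquad \Lambda_1=\varepsilon\sqrt{n_1n_{k-1}},\qquad \Lambda_2=\min\{n_1,\ \varepsilon n_{k-1}\}.$$

**Theorem 1.** For every $\gamma\in(0,1]$ there are constants $a,N_0>0$, depending only on $\gamma$, such that the following holds for all $k$, all counts with $N\ge N_0$, and all $c\ge1+\gamma$ with $\varepsilon\le1/4$.

(a) The price of instance optimality satisfies

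$$a\Big(\Lambda_0+\Lambda_1+\frac{\Lambda_2}{k}\Big)\le\log\rho_c^*\le 2+16\Lambda_0+8\Lambda_2 .$$

(b) Every algorithm $\mathcal A$ with worst-case regret at most $1/(4k)$ satisfies

$$\log\rho_c(\mathcal A)\ge a\Big(\Lambda_0+\Lambda_1+\frac{\varepsilon n_{k-1}}{k}\Big).$$

Conversely, there is an algorithm with worst-case regret at most $(2+2C_0)\varepsilon$ and $\log\rho_c(\mathcal A)\le2+16\Lambda_0+8\varepsilon n_{k-1}$.

In both parts, the two bounds agree within a factor of order $\min\{k,\sqrt{n_{k-1}/n_1}\}$. Substituting Proposition 1 gives explicit rates.

**Corollary 1.** Fix $c>1$. Suppose that $\varepsilon\le1/4$ and that $N$ exceeds a constant depending only on $c$.

(i) For fixed $k$, uniformly over the counts,

$$\log\rho_c^*\asymp\frac N{n_1}+\min\Big\{n_1,\frac N{\sqrt{n_1}}\Big\}.$$

If $n_1$ is large enough in terms of $k$ and $c$, then the infimum of $\log\rho_c(\mathcal A)$ over algorithms with worst-case regret at most $1/(4k)$ is $\asymp N/\sqrt{n_1}$.

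(ii) For equal counts, uniformly in $k$ and $n_1$,

$$\log\rho_c^*\asymp k\log k+\sqrt{n_1\log k}.$$

(iii) For all $k$ and all counts, $\log\rho_c^*\ge a'N^{1/3}$, where $a'>0$ depends only on $c$. The exponent $1/3$ cannot be increased.

**Discussion.** Take three arms with counts of order $(m^\alpha,m,m)$, where $0<\alpha\le1$. Then $\log\rho_c^*\asymp m^{f(\alpha)}$, with

$$f(\alpha)=\begin{cases}1-\alpha,&0<\alpha\le1/2,\\ \alpha,&1/2\le\alpha\le2/3,\\ 1-\alpha/2,&2/3\le\alpha\le1.\end{cases}$$

So the price is not monotone in the smallest count. The rate $\sqrt{n_{\min}}=m^{\alpha/2}$ suggested by (1) is correct only at $\alpha=1$. For algorithms with small worst-case regret the exponent is $1-\alpha/2$ throughout, which exceeds $f(\alpha)$ whenever $\alpha<2/3$.

### 4.1 Instance-dependent Upper Bound

Two simple algorithms give the upper bounds. Let $Y=\max_{i<k}X_i$, and let $\operatorname{clip}_I$ denote projection onto an interval $I$.

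- Algorithm $\mathcal A_1$ chooses arm $k$ if $X_k\ge2\varepsilon+\operatorname{clip}_{[0,1-4\varepsilon]}(Y)$. Otherwise it chooses the empirically best of the other arms.
- Algorithm $\mathcal A_2$ chooses arm $k$ if $X_k\ge1-2\varepsilon$. Otherwise it chooses arm $1$.

**Proposition 2.** The worst-case regret of $\mathcal A_1$ is at most $(2+2C_0)\varepsilon$, and

$$\log\rho_c(\mathcal A_1)\le2+16\Lambda_0+8\varepsilon n_{k-1},\qquad \log\rho_c(\mathcal A_2)\le2+16\Lambda_0+n_1 .$$

Every member of $\mathcal M_c$ must choose arm $j$ with probability at least $1/2$ when that arm leads by $2\varepsilon$. The proof moves each data point at which our algorithm chooses $j$ to such an instance. The two rules are designed so that the cost of this move never involves $n_k$.

Algorithm $\mathcal A_2$ has constant worst-case regret. By Theorem 1(b), for fixed $k$ this is unavoidable for any algorithm that substantially improves on the bound for $\mathcal A_1$.

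### 4.2 Instance-dependent Lower Bound

The difficulty is to construct members of $\mathcal M_c$ that are exceptionally good on a given instance. This must work when $c$ is close to one, although no exact minimax rule is available in closed form for general counts.

*Step 1: patching.* We combine a nearly minimax algorithm with one that uses only a subset $S$ of the arms. The choice between them is randomized, with a probability that varies slowly with the data. The Gaussian Poincaré inequality shows that this adds only a small fraction of $\varepsilon$ to the worst-case regret, whatever $k$ is. On the target instance, the probability of leaving $S$ is governed by the distance to the instances on which an arm outside $S$ leads by a margin of order $\varepsilon$.

*Step 2: three constructions.*

- If all means are close to $1$, no arm can gain such a margin unless all the others fall. This gives $\Lambda_0$.
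- A two-point comparison between the two most sampled arms gives $\Lambda_1$.
- At a suitable near-tie of all $k$ arms, each choice is costly on an instance where the other $k-1$ arms are optimal. This gives $\Lambda_2/k$, and also the stronger term in part (b).

*Step 3: combining the bounds.* The error terms in each construction are absorbed by the preceding bounds.

**Remark 1.** Ties and boundary means are only a convenience. The function $\mathcal R_c^*$ is an infimum of continuous functions, so the regret ratio is lower semicontinuous. Its supremum is therefore unchanged if the means are required to be distinct and to lie in $(0,1)$.

## 5 A Characterization of the Two-Armed Case

Let $k=2$, $n=n_1+n_2$, $\pi_i=n_i/n$ and $\sigma=\sigma_{12}$. A *confidence-adjusted index algorithm* maximizes $X_i+\alpha/\sqrt{n_i}$ for a data-independent $\alpha$. This family includes greedy, LCB and UCB.

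**Theorem 2.** Fix $c\ge1$ and $\pi_1\in(0,1/2]$, and let $t\ge0$ solve $h(t)=ch_0$. As $n\to\infty$,

$$\log\rho_c^*=\frac t2\sqrt{\frac{n_1}{\pi_2}}+O(1).$$

This value is attained, up to the $O(1)$ term, by the algorithm that chooses arm $1$ exactly when

$$X_1-X_2\ge t\sigma\,(2\bar X-1),\qquad \bar X=\pi_1X_1+\pi_2X_2. \tag{3}$$

Every confidence-adjusted index algorithm has $\log\rho_c(\mathcal A)\ge t\sqrt{n_1\pi_2}$.

Since $t>0$ exactly when $c>1$, this is the precise range in which the price is unbounded. To compare with (1), note that $t\ge(c-1)h_0$ and $c_0\le V\sqrt{n_1}=h_0/\sqrt{\pi_2}$. Our exponent is thus at least $(c-1)c_0\sqrt{n_1}/2$, which is more than twice $\beta\sqrt{n_1}/4$.

Rule (3) penalizes the less sampled arm when the pooled mean is above $1/2$, and favors it otherwise. Any fixed degree of optimism or pessimism multiplies the exponent by at least $2\pi_2$. This factor exceeds one whenever the counts differ.

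## 6 Related work

The criterion, the two-point construction and the use of threshold rules as benchmarks are due to Xiao et al. (2021). The lower bound on the minimax rate in Proposition 1 is essentially their Theorem 1. The matching upper bound is a standard estimate for Gaussian maxima (see van Handel, 2017). Chandak et al. (2026) give related worst-case results for fixed designs in linear bandits. Threshold rules for two Gaussian treatments and their maximum regret are well understood in econometrics (Hirano and Porter, 2009; Stoye, 2009; Tetenov, 2012).

Other work on offline learning adapts to the coverage of the optimal policy, or to related instance parameters (Jin et al., 2021; Rashidinejad et al., 2021; Yin and Wang, 2021; Li et al., 2022). These benchmarks decay polynomially in the sample size. The benchmark $\mathcal R_c^*$ is usually exponentially small, so those results do not bound $\rho_c^*$.

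Minimizing a favored risk subject to a bound on the maximum risk goes back to Hodges and Lehmann (1952). Our patching argument is a randomized relative of Hodges' superefficient estimator (Le Cam, 1953). Our lower bounds on $\mathcal R_c^*$ are constrained risk inequalities in the spirit of Brown and Low (1996).

In fixed-budget best-arm identification, Carpentier and Locatelli (2016), Degenne (2023) and Goldberger (2026) prove impossibility results from one reference instance and a family of alternatives. We use that device too. Their obstruction lies in the allocation of samples, whereas here the samples are fixed and only the final decision is free.

## 7 Conclusion

We have determined the order of the logarithm of the price of instance optimality for every fixed number of Gaussian arms, and for any number of arms with comparable counts. For two arms with fixed sampling proportions, we have determined the price itself up to a constant factor. When both $k$ and $n_{k-1}/n_1$ grow, our bounds on $\log\rho_c^*$ can differ by a factor of order $\min\{k,\sqrt{n_{k-1}/n_1}\}$. We leave that gap open.

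# Appendix

## A Proof of Minimax Results

We first record the Gaussian facts used throughout. Events may depend on the algorithm's internal randomness.

**Lemma 1.**

(a) For any $q\in\mathbb R$, if $\mathbb P_\nu(E)\ge\Phi(-q)$ then $\mathbb P_\mu(E)\ge\Phi(-q-\|\mu-\nu\|)$.

(b) For $0\le x\le y$,

$$\frac{y^2-x^2}2\le\log\frac{\Phi(-x)}{\Phi(-y)}\le\frac{y^2-x^2}2+y-x .$$

(c) If $K$ is closed and convex, then $\mathbb P_\mu(X\in K)\le2\Phi(-\operatorname{dist}(\mu,K))$.

*Proof.* Part (a) is the Neyman–Pearson lemma for two Gaussians with the same covariance. Part (b) follows by integrating the Mills ratio bounds $s\le\Phi'(s)/\Phi(-s)\le s+1$, valid for $s\ge0$. For (c), if the distance is positive then $K$ lies in a half-space at that distance from $\mu$. If it is zero, the bound is trivial. ∎

The next lemma is the two-point construction of Xiao et al. (2021).

**Lemma 2.** Let $i\ne j$ and $0<z\le\sigma_{ij}\min\{n_i,n_j\}/2$. This range includes every $z\in(0,\sqrt{n_1}/2]$. Define

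$$\mu_i^\pm=\frac12\pm\frac z{n_i\sigma_{ij}},\qquad \mu_j^\pm=\frac12\mp\frac z{n_j\sigma_{ij}},$$

and set all other means to zero. Then every algorithm has regret at least $z\sigma_{ij}\Phi(-z)$ on $\mu^+$ or on $\mu^-$.

*Proof.* Both vectors lie in $\Theta$, every suboptimal arm has gap at least $z\sigma_{ij}$, and $\|\mu^+-\mu^-\|=2z$. If $\mathbb P_{\mu^-}(\mathcal A=i)\ge\Phi(-z)$, we are done. Otherwise $\mathbb P_{\mu^-}(\mathcal A\ne i)\ge\Phi(z)$, and Lemma 1(a) gives $\mathbb P_{\mu^+}(\mathcal A\ne i)\ge\Phi(-z)$. ∎

**Proof of Proposition 1.** A maximizer $u_0$ of $u\Phi(-u)$ satisfies $u_0=\Phi(-u_0)/\Phi'(u_0)\le1/u_0$. Hence $u_0\le1\le\sqrt{n_1}/2$, and Lemma 2 gives $V\ge h_0\sigma_{12}$. For $k=2$, greedy has regret at most $h_0\sigma_{12}$.

Let $v=\max_m\sqrt{\log(m+1)/n_m}$. For $s\ge2$, a union bound gives

$$\mathbb P(W>sv)\le\sum_m(m+1)^{-s^2/2}\le2^{2-s^2/2}.$$

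Thus $\mathbb EW^2=O(v^2)$. Greedy loses at most $2W$, so $V=O(v)$.

It remains to prove $v=O(V)$. The terms with $m\le2$ are covered by $V\ge h_0/\sqrt{n_1}$. For $m\ge3$, let $q_m=-\Phi^{-1}(1/m)\asymp\sqrt{\log(m+1)}$ and $\delta=\min\{1,q_m/\sqrt{n_m}\}$. Given $\mathcal A$, some arm $b\le m$ has $\mathbb P_0(\mathcal A\ne b)\ge\Phi(q_m)$ on the zero instance. Raise its mean to $\delta$. By Lemma 1(a), the algorithm now misses $b$ with probability at least $1/2$, so $V\ge\delta/2$. Since $V\le1/4$, we must have $\delta=q_m/\sqrt{n_m}$. ∎

## B Proof of Instance-dependent Results

### B.1 Instance-dependent Upper Bound

Let $\Theta_j=\{\nu\in\Theta:\nu_j\ge\nu_i+2\varepsilon\text{ for all }i\ne j\}$. Every $\mathcal B\in\mathcal M_c$ chooses $j$ with probability at least $1/2$ on each instance in $\Theta_j$. By Lemma 1(a),

$$\mathbb P_\mu(\mathcal B=j)\ge\Phi(-\operatorname{dist}(\mu,\Theta_j)). \tag{4}$$

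In particular, $\mathcal R_c^*(\mu)>0$ unless all means are equal.

**Lemma 3.** Let $\mathcal A$ be deterministic and $H\ge0$. Suppose that each region $\{x:\mathcal A(x)=j\}$ is covered by at most two closed convex sets. Suppose also that, for each $x$ in one of these sets and each $\mu\in\Theta$, some $\nu\in\Theta_j$ satisfies

$$\|\nu-\mu\|^2\le\|x-\mu\|^2+H.$$

Then $\log\rho_c(\mathcal A)\le H+2$.

*Proof.* Let $K$ be one of the sets and $d=\operatorname{dist}(\mu,K)$. Then $\operatorname{dist}(\mu,\Theta_j)\le\sqrt{d^2+H}$. For every $\mathcal B\in\mathcal M_c$, Lemma 1(b,c) and (4) give

$$\mathbb P_\mu(X\in K)\le2\Phi(-d)\le2e^{H/2+\sqrt H}\,\mathbb P_\mu(\mathcal B=j).$$

Sum over the sets, multiply by $\Delta_j$, and sum over $j$. This yields $\rho_c(\mathcal A)\le4e^{H/2+\sqrt H}\le e^{H+2}$. ∎

**Proof of Proposition 2.** For a data point $x$, let $y$ be its coordinatewise projection onto $[0,1]$. Then $|y_i-\mu_i|\le|x_i-\mu_i|$ for all $i$. We check the condition of Lemma 3 for each region.

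*Arm $k$.* For both algorithms, this region is covered by

$$K=\{x_k\ge1-2\varepsilon\},\qquad K'=\{2\varepsilon\le x_k\le1-2\varepsilon,\ \ x_i\le x_k-2\varepsilon\text{ for all }i<k\}.$$

On $K'$ we have $y\in\Theta_k$, so $H=0$ suffices. On $K$, take $\nu_k=y_k$ and $\nu_i=\min\{\mu_i,1-4\varepsilon\}$ for $i<k$. Then $\nu\in\Theta_k$, and $H=16\varepsilon^2N$ suffices.

*Arm $j<k$ under $\mathcal A_1$.* In this region, $x_j\ge x_i$ for all $i<k$ and $x_k\le1-2\varepsilon$. In addition, $x_k\le2\varepsilon$ or $x_k\le x_j+2\varepsilon$. These two alternatives define two closed convex sets. On both, $y_k\le1-2\varepsilon$ and $y_i\le y_j+2\varepsilon$ for every $i$. Set

$$\nu_j=\min\{y_j+4\varepsilon,1\},\qquad \nu_i=\min\{y_i,1-2\varepsilon\}\quad(i\ne j).$$

Then $\nu\in\Theta_j$ and $\nu_k=y_k$. For arm $j$ we have $(\nu_j-\mu_j)^2\le(y_j-\mu_j)^2+8\varepsilon$. For $i\notin\{j,k\}$ we have $|\nu_i-\mu_i|\le\max\{|y_i-\mu_i|,2\varepsilon\}$. So $H=8\varepsilon n_{k-1}+4\varepsilon^2N$ suffices.

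*Arm $1$ under $\mathcal A_2$.* This region lies in $\{x_k\le1-2\varepsilon\}$. Take $\nu_1=1$, $\nu_k=y_k$, and $\nu_i=\min\{\mu_i,1-2\varepsilon\}$ for the other arms. Then $H=n_1+4\varepsilon^2N$ suffices.

Lemma 3 now gives both ratio bounds.

For the worst-case regret, suppose first that $\mathcal A_1$ chooses $k$. Then $X_k\ge Y$ or $X_k\ge1-2\varepsilon$. If instead it chooses $j<k$, then $X_j=Y$ and $X_k\le2\varepsilon+\max\{Y,0\}$. Since all means lie in $[0,1]$, the loss is at most $2\varepsilon+2W$ in every case. Finally, $\mathbb EW\le C_0\varepsilon$ by Proposition 1. ∎

### B.2 Instance-dependent Lower Bound

Fix $\gamma\in(0,1]$ and $c\ge1+\gamma$. In this subsection, $C$ denotes a positive constant that depends only on $\gamma$ and may change between occurrences. Put

$$\eta=\frac{\gamma\varepsilon}8,\qquad \kappa=\frac{64C_0^2}\gamma,\qquad w=\frac{8(\kappa+2C_0)}\gamma .$$

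Then $V+4\eta\le\varepsilon$ and $\eta\le1/32$. The constants $\kappa$ and $w$ depend only on $\gamma$.

#### Step 1: patching

Call an algorithm $\mathcal B$ *regular on* a nonempty set $S\subseteq[k]$ if it takes values in $S$ and satisfies the following two conditions.

- For every $\nu\in\Theta$, the loss $\ell_{\mathcal B}=\max_{i\in S}\nu_i-\nu_{\mathcal B}$ has $\mathbb E_\nu\ell_{\mathcal B}\le V+\eta$.
- We always have $X_{\mathcal B}\ge\max_{i\in S}X_i-\kappa\varepsilon$.

The second condition implies $0\le\ell_{\mathcal B}\le\kappa\varepsilon+2W$.

**Lemma 4.** Every nonempty $S$ admits a regular algorithm.

*Proof.* Start from an algorithm with worst-case regret at most $V+\eta/2$. Give it the true observations on $S$, and simulated observations with mean zero outside $S$. Replace any output outside $S$ by a fixed arm in $S$. All means are nonnegative, so the expected loss relative to $S$ is at most $V+\eta/2$.

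Whenever the second condition fails, switch to the empirically best arm in $S$. If $2W\le\kappa\varepsilon$, the switch cannot lower the selected mean. Otherwise the new loss is at most $2W\le4W^2/(\kappa\varepsilon)$. The expected loss therefore grows by at most $4C_0^2\varepsilon/\kappa=\eta/2$. ∎

**Lemma 5 (Patching).** Let $S$ contain an optimal arm of $\mu$, and let $\mathcal B$ be regular on $S$. Suppose that $\|\nu-\mu\|\ge D$ for every $\nu\in\Theta$ with $\nu^*\ge\max_{i\in S}\nu_i+\eta$. Then

$$\mathcal R_c^*(\mu)\le\mathcal R(\mathcal B,\mu)+(k-|S|)\,\Phi(2w-D)\max_j\Delta_j .$$

*Proof.* If $S=[k]$, then $\mathcal B\in\mathcal M_c$ and there is nothing to prove. Otherwise, for $j\notin S$ define

$$g_j(\nu)=\nu_j-\max_{i\in S}\nu_i,\qquad K_j=\{\nu\in\Theta:g_j(\nu)\ge\eta\}.$$

The function $g_j$ is concave and $\sigma_{12}$-Lipschitz, and $g_j(\mu)=-\Delta_j$. The set $K_j$ is nonempty, compact and convex. Let $D_j\ge D$ be its distance from $\mu$, and let $e_j$ be the unit vector pointing from $\mu$ to its projection on $K_j$. Then

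$$D_j\ge\frac{\eta+\Delta_j}{\sigma_{12}},\qquad \langle\nu-\mu,e_j\rangle\ge D_j\quad\text{for all }\nu\in K_j. \tag{5}$$

Define

$$F(x)=\max_{j\notin S}\big(\langle x-\mu,e_j\rangle-D_j\big),\qquad \psi(x)=\operatorname{clip}_{[0,1]}\big(-1-F(x)/w\big).$$

Thus $\psi=1$ when $F\le-2w$, and $\psi=0$ when $F\ge-w$. Let $\mathcal B'$ be regular on $[k]$. The patched algorithm follows $\mathcal B$ with probability $\psi(X)$, and follows $\mathcal B'$ otherwise.

Under $\mu$, a union bound gives $\mathbb P_\mu(\psi(X)<1)\le(k-|S|)\Phi(2w-D)$. So the patched algorithm satisfies the claimed regret bound on $\mu$. It remains to show that it belongs to $\mathcal M_c$.

Fix $\nu\in\Theta$. Put $g=\nu^*-\max_{i\in S}\nu_i$ and $p=\mathbb E_\nu\psi(X)$. The regret on $\nu$ equals

$$pg+\Big(p\,\mathbb E_\nu\ell_{\mathcal B}+(1-p)\,\mathbb E_\nu\ell_{\mathcal B'}\Big)+\mathbb E_\nu\big[(\psi(X)-p)(\ell_{\mathcal B}-\ell_{\mathcal B'})\big]. \tag{6}$$

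The middle term is at most $V+\eta$.

For the last term we use the Gaussian Poincaré inequality: an $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$ (Boucheron et al., 2013, Section 3.7). It gives $\operatorname{Var}_\nu\psi(X)\le1/w^2$. Also, $|\ell_{\mathcal B}-\ell_{\mathcal B'}|\le\kappa\varepsilon+2W$. By Cauchy–Schwarz and Proposition 1, the last term is at most $(\kappa+2C_0)\varepsilon/w=\eta$.

We claim that $pg\le2\eta$. This is clear if $g\le\eta$. Otherwise $g=g_j(\nu)$ for some $j\notin S$. Let $s=(\eta+\Delta_j)/(g+\Delta_j)\in(0,1)$. By concavity, $\mu+s(\nu-\mu)\in K_j$. Both parts of (5) then give

$$\langle\nu-\mu,e_j\rangle\ge\frac{D_j}s\ge D_j+r,\qquad r=\frac{g-\eta}{\sigma_{12}} .$$

Hence $p\le\mathbb P_\nu(F(X)<-w)\le\Phi(-w-r)\le e^{-w^2/2}\Phi(-r)$, where the last step uses Lemma 1(b). Since $\sigma_{12}h_0\le\varepsilon$ and $e^{-w^2/2}\le1/w\le\gamma/8$,

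$$pg\le\eta+e^{-w^2/2}\sigma_{12}\,r\,\Phi(-r)\le2\eta .$$

So (6) is at most $V+4\eta\le\varepsilon$. ∎

We will also use the following consequence of Lemma 1(b) and the inequality $(D-2w)_+^2\ge D^2/2-4w^2$:

$$\Phi(2w-D)\le\exp(2w^2-D^2/4)\qquad(D\ge0). \tag{7}$$

#### Step 2: three constructions

**Lemma 6.** Every algorithm satisfies $\log\rho_c(\mathcal A)\ge\eta^2N/8-C$.

*Proof.* When all means equal $1$, some arm $j$ is chosen with probability at least $1/k$. Let $\mu$ be obtained by lowering that arm's mean to $1-\delta$, and put $S=[k]\setminus\{j\}$.

If arm $j$ leads $S$ by $\eta$ on an instance $\nu\in\Theta$, then $\nu_i\le1-\eta$ for every $i\in S$. So we may take $D=\eta\sqrt N$ in Lemma 5. Any algorithm regular on $S$ has zero regret on $\mu$, and therefore $\mathcal R_c^*(\mu)\le\delta\,\Phi(2w-\eta\sqrt N)$.

On the other hand, $\mathcal R(\mathcal A,\mu)=\delta\,\mathbb P_\mu(\mathcal A=j)$. Letting $\delta\downarrow0$ and using (7) gives

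$$\log\rho_c(\mathcal A)\ge\eta^2N/4-2w^2-\log k .$$

By (2), $\eta^2N\ge(\gamma h_0/8)^2(k-1)$. Thus $\log k\le\eta^2N/8+C$. ∎

**Lemma 7.** Every algorithm satisfies $\log\rho_c(\mathcal A)\ge\gamma\Lambda_1/128-C\Lambda_0$.

*Proof.* Let $S=\{k-1,k\}$, $\sigma=\sigma_{k-1,k}$ and $z=\sqrt{n_1}/8$. Lemma 2 gives an instance $\mu$ with $\mathcal R(\mathcal A,\mu)\ge z\sigma\Phi(-z)$. Let $i$ be its optimal arm and $i'$ the other arm in $S$.

Let $\mathcal B$ choose $i'$ if $X_{i'}-X_i>\eta$, and choose $i$ otherwise. Its expected loss relative to $S$ is at most $\sigma h(\eta/\sigma)\le\sigma h_0+\eta\le V+\eta$. Since also $\eta\le\kappa\varepsilon$, it is regular on $S$. Its regret on $\mu$ is $z\sigma\Phi(-z-\eta/\sigma)$.

We have $\mu_i\ge1/2$ and $\mu_j=0$ for $j\notin S$. Any instance with $\nu_j\ge\nu_i$ for some $j\notin S$ is therefore at distance at least $1/(2\sigma_{12})\ge\sqrt{n_1/8}$ from $\mu$. Apply Lemma 5 with $D=\sqrt{n_1/8}$.

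Lemma 1(b) gives $\Phi(-z)\ge e^{-z^2}/4$, and we have $z\sigma\ge\sqrt{n_1/n_{k-1}}/8$. Together with (7), these yield

$$\frac1{\rho_c(\mathcal A)}\le\frac{\Phi(-z-\eta/\sigma)}{\Phi(-z)}+\frac{k\,\Phi(2w-D)}{z\sigma\,\Phi(-z)}\le e^{-z\eta/\sigma}+32k\sqrt{\frac{n_{k-1}}{n_1}}\;e^{2w^2-n_1/64}.$$

Since $\sigma\le\sqrt{2/n_{k-1}}$, we have $z\eta/\sigma\ge\gamma\Lambda_1/128$. By (2), the quantities $1$, $k$ and $n_{k-1}/n_1$ are all at most $2N/n_1\le C\Lambda_0$. It follows that

$$\log\rho_c(\mathcal A)\ge\frac\gamma{128}\min\{\Lambda_1,n_1\}-C\Lambda_0 .$$

If $\Lambda_1>n_1$, then $\Lambda_1\le\Lambda_1^2/n_1\le\Lambda_0$. So the minimum may be replaced by $\Lambda_1$ after increasing $C$. ∎

**Lemma 8.** Let $q=\sqrt{2\log k}$, and suppose that

$$\frac{16(2w+q)^2}\eta\le L\le\frac{\eta\,n_{k-1}}{8k}.$$

If $L\le n_1/(2k)$, or if $\mathcal A$ has worst-case regret at most $1/(4k)$, then $\log\rho_c(\mathcal A)\ge L/16$.

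*Proof.* Define a reference instance by $x_i=1/2-u_i$, where

$$u_{k-1}=u_k=0,\qquad u_i=\min\Big\{\frac L{n_i},\frac1{2k}\Big\}\quad(i\le k-2).$$

Then

$$\sum_in_iu_i\le kL,\qquad \|u\|^2\le L/2. \tag{8}$$

Call an arm $i\le k-2$ *capped* if $L/n_i>1/(2k)$. Under the first hypothesis, no arm is capped. Under the second, capped arms have gap $1/(2k)$ on $x$, so together they are chosen with probability at most $1/2$. In either case, some uncapped arm $j\in[k]$ satisfies

$$\mathbb P_x(\mathcal A=j)\ge\frac1{2k}\ge\Phi(-q).$$

Let $S=[k]\setminus\{j\}$ and $n_S=\sum_{i\in S}n_i\ge n_{k-1}$. For a vector $\nu$, write $\bar\nu_S=\sum_{i\in S}n_i\nu_i/n_S$. Put $s=\min\{n_j,n_S\}/2$ and $\tau^2=1/n_j+1/n_S$. Define $\mu\in\Theta$ by

$$\mu_j=\frac12-\frac s{n_j},\qquad \mu_i=\frac12+\frac s{n_S}\quad(i\in S).$$

Only arm $j$ is suboptimal, and its gap is $\Delta=s\tau^2\in[1/2,1]$.

The function $\nu\mapsto\nu_j-\bar\nu_S$ is $\tau$-Lipschitz. It equals $-\Delta$ at $\mu$, and it is at least $\eta$ whenever arm $j$ leads $S$ by $\eta$. So Lemma 5 applies with $D=(\Delta+\eta)/\tau$. With $d=\|\mu-x\|$, Lemmas 4, 5 and 1(a) give

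$$\rho_c(\mathcal A)\ge\frac{\Phi(-d-q)}{\Phi(2w-D)}. \tag{9}$$

We now compare $D$ with $d$. Since $D^2=s(\Delta+\eta)^2/\Delta$ and $\eta\le1/32$,

$$s\Delta+2s\eta\le D^2\le2s.$$

Expanding the square gives

$$d^2=s\Delta+2s(\bar u_S-u_j)+\|u\|^2 .$$

By (8), $\bar u_S\le kL/n_{k-1}\le\eta/8$. Hence

$$D^2-d^2\ge\tfrac74s\eta+2su_j-L/2 .$$

If $j\le k-2$, then $s=n_j/2$, and $2su_j=L$ because $j$ is uncapped. If $j\ge k-1$, then $s\ge n_{k-1}/2$, so $\tfrac34s\eta\ge L$. In both cases,

$$D^2-d^2\ge s\eta+L/2\ge\sqrt{2s\eta L}.$$

Dividing by $D+d\le2\sqrt{2s}$ gives $D-d\ge\sqrt{\eta L}/2\ge2(2w+q)$. In particular, $D-2w\ge d+q$ and $D\ge4w$. Applying Lemma 1(b) to (9),

$$\log\rho_c(\mathcal A)\ge\frac{(D-d-2w-q)(D+d-2w+q)}2\ge\frac{D^2-d^2}8\ge\frac L{16}. \qquad∎$$

#### Step 3: combining the bounds

**Proof of Theorem 1.** The upper bounds follow from Proposition 2.

For the lower bounds, let $Q=\Lambda_2$ in part (a) and $Q=\varepsilon n_{k-1}$ in part (b). Set $L=\gamma Q/(64k)$. Then $L\le\eta n_{k-1}/(8k)$, and in part (a) we also have $L\le n_1/(2k)$.

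If $\eta L\ge16(2w+q)^2$, Lemma 8 gives $Q/k\le C\log\rho_c(\mathcal A)$. Otherwise, by (2),

$$Q\le\frac{Ck\log k}\varepsilon\le Ck\log k\cdot\varepsilon n_1 .$$

Multiplying by $Q\le\varepsilon n_{k-1}$ gives $Q^2\le Ck\log k\cdot\Lambda_1^2$, and so $Q/k\le C\Lambda_1$.

Lemma 6 bounds $\Lambda_0$ in terms of $\log\rho_c(\mathcal A)$, and Lemma 7 then bounds $\Lambda_1$. In both cases we obtain

$$\Lambda_0+\Lambda_1+Q/k\le C\log\rho_c(\mathcal A)+C .$$

Finally, (2) gives

$$\Lambda_0+\Lambda_1\ge h_0^2\max\{N/n_1,\sqrt{n_1}\}\ge h_0^2N^{1/3}. \tag{10}$$

The additive constant is therefore absorbed once $N\ge N_0(\gamma)$. ∎

**Proof of Corollary 1.** For fixed $k$ and $c$, we have $\varepsilon\asymp n_1^{-1/2}$ and $N\asymp n_{k-1}$. Moreover, $(2+2C_0)\varepsilon\le1/(4k)$ when $n_1$ is large. This proves (i).

For equal counts, $\varepsilon\asymp\sqrt{\log k/n_1}$ and $\Lambda_2\le\Lambda_1=\varepsilon n_1$. This proves (ii).

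The bound in (iii) follows from (10). For sharpness, take $n_i=k^2$ for all $i$ and let $k\to\infty$. Then $N\asymp k^3$, and (ii) gives $\log\rho_c^*\asymp k\log k$. ∎

## C Proof for Section 5

**Proof of Theorem 2.** Constants in this proof depend only on $c$ and $\pi_1$. We have $1/\sigma=\sqrt{n_1\pi_2}$ and $\varepsilon=\sigma h(t)$. Parametrize an instance by $\lambda=\pi_1\mu_1+\pi_2\mu_2$ and $z=(\mu_1-\mu_2)/\sigma$, so that

$$\mu_1=\lambda+\pi_2\sigma z,\qquad \mu_2=\lambda-\pi_1\sigma z .$$

The statistics $Z=(X_1-X_2)/\sigma\sim\mathcal N(z,1)$ and $\bar X\sim\mathcal N(\lambda,1/n)$ are independent. Two instances $(\lambda,z)$ and $(\lambda,z')$ are at distance $|z-z'|$.

*The benchmark.* The rules that threshold $Z$ at $t$ and at $-t$ both belong to $\mathcal M_c$. Hence

$$\mathcal R_c^*(\mu)\le\sigma|z|\,\Phi(-|z|-t). \tag{11}$$

Let $u_t>0$ maximize $u\Phi(t-u)$. Suppose first that $\min\{\lambda,1-\lambda\}\ge\sigma u_t$. Then $(\lambda,-\operatorname{sign}(z)u_t)$ is an instance in $\Theta$. On it, every member of $\mathcal M_c$ errs with probability at most $\Phi(t-u_t)$. In other words, it chooses the arm that is suboptimal for $\mu$ with probability at least $\Phi(u_t-t)$. Lemma 1(a), applied at distance $|z|+u_t$, shows that (11) is an equality.

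Suppose instead that $\min\{\lambda,1-\lambda\}<\sigma u_t$. The two means lie on opposite sides of $\lambda$, and each differs from it by at least $\pi_1\sigma|z|$. So $|z|\le u_t/\pi_1$. Let $j$ be the suboptimal arm. Set $\nu_j=\min\{\mu^*+2\varepsilon,1\}$, and give the other arm mean $\nu_j-2\varepsilon$. Then $\nu\in\Theta_j$ and

$$\|\nu-\mu\|\le\sqrt n\,(\sigma|z|+2\varepsilon)=O(1).$$

By (4), every algorithm has regret ratio $O(1)$ on such instances.

*Lower bound.* Apply Lemma 2 with $z_0=n_1\sigma/2=\frac12\sqrt{n_1/\pi_2}$. Together with (11) and Lemma 1(b), it gives, for every algorithm,

$$\rho_c(\mathcal A)\ge\frac{\Phi(-z_0)}{\Phi(-z_0-t)}\ge e^{tz_0}.$$

*Upper bound.* We need only consider instances on which (11) is an equality. The reflection $\mu\mapsto(1-\mu_1,1-\mu_2)$, together with the same reflection of the data, exchanges the two decisions of rule (3). We may therefore assume $z>0$. If $z\le t$, the ratio is at most $1/\Phi(-2t)=O(1)$.

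For $z>t$, rule (3) errs with probability $\Phi(-b)$, where

$$b=\frac{z+t-2t\lambda}{\sqrt{1+4t^2/n}}\in(0,z+t].$$

Since $z=O(\sqrt n)$, we have $b^2=(z+t-2t\lambda)^2-O(1)$ and $z+t-b=O(1)$. Lemma 1(b) gives

$$\log\frac{\Phi(-b)}{\Phi(-z-t)}\le2t\lambda z+O(1).$$

The constraint $\mu_1\le1$ says that $z\le(1-\lambda)/(\pi_2\sigma)$. Therefore

$$2\lambda z\le\frac{2\lambda(1-\lambda)}{\pi_2\sigma}\le\frac1{2\pi_2\sigma}=z_0 .$$

So rule (3) has $\log\rho_c\le tz_0+O(1)$.

*Index algorithms.* A confidence-adjusted index algorithm thresholds $Z$ at a data-independent value. On at least one of the instances $(1,0)$ and $(0,1)$, it therefore errs with probability at least $\Phi(-1/\sigma)$. By (11) and Lemma 1(b), its log ratio is at least $t/\sigma=t\sqrt{n_1\pi_2}$. ∎
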